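\documentclass[a4paper]{article}

\usepackage{fullpage}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumitem}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Obs}{\mathsf{Obs}}
\newcommand{\obs}{\mathsf{obs}}
\newcommand{\post}{\mathsf{post}}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\FIC}{\mathsf{FIC}}
\newcommand{\Path}{\mathsf{Path}}
\newcommand{\ACK}{\textnormal{\textsc{Ack}}}
\newcommand{\EXPT}{\textnormal{\textsc{Exptime}}}
\newcommand{\EXPS}{\textnormal{\textsc{Expspace}}}

\begin{document}

\title{A Trichotomy for the Fixed Initial Credit Problem\\
in Energy Games with Finite and Monotone Gauges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a partial-observation energy game, Eve must keep an energy level
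non-negative without seeing it. We give her a \emph{gauge}: a fixed function
of the level whose value she is shown in every round. The gauge changes
neither the transitions nor the objective. For every gauge with finitely many
values, we show that the fixed initial credit problem is \ACK-complete if the
gauge is periodic and undecidable otherwise, even for blind games. In
particular, one low-battery light destroys decidability. More generally, for
every finite combination of finite-valued and monotone gauges, the problem is
undecidable unless the combination is periodic or determines the level up to
an additive constant. In the last case it is equivalent to a path problem
about the gauge alone. If such a gauge is also Presburger-definable, the
problem is \EXPT-complete or \EXPS-complete according to an explicit
criterion.
\end{abstract}

\section{Introduction}
An energy game takes place on a finite weighted automaton. In each round Eve
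picks a letter and Adam picks a transition carrying that letter. The
\emph{energy level} is Eve's initial credit plus the weights collected so far,
and she wins if it never becomes negative. These games model controllers which
draw on a battery or a tank~\cite{cahs03,bflms08}. Under \emph{partial
observation}, Eve is told only which class of a given partition contains the
current state. The \emph{fixed initial credit problem} asks whether she can
win with a given credit.

The complexity of this problem is known at two extremes. If Eve sees the
weights, and hence the exact level, it is \EXPT-complete~\cite{ddgrt10}. If
she is told nothing about the level, it is still decidable, as shown by
Degorre et al.~\cite{ddgrt10}, and P\'erez proved that it is
\ACK-complete~\cite{perez}. Actual controllers tend to lie between the two
extremes. They have a warning light, a row of bars, or a display with a few
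significant digits. What happens to the problem when Eve has such an
instrument?

We model an instrument as a function $g$ on $\N$, called a \emph{gauge}, and
show $g(e)$ to Eve whenever the level is $e$. A gauge may look harmless, since
it has no effect on the arena and Eve is free to ignore it. However, the
algorithm of~\cite{ddgrt10,perez} records only the least possible level for
each state, on the grounds that more energy is never worse. With a gauge, more
energy can be worse, because the gauge may tell Eve less at the higher level.

Some related extensions are known to be undecidable. Filiot, L\"oding and
Winter prove this for partial-observation energy games in which the level must
be non-negative only at designated states~\cite{flw20}. Hiding the stack makes
pushdown module checking undecidable~\cite{almsv13}. With full observation,
energy games are undecidable on pushdown arenas, and on one-counter arenas
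with two resources~\cite{aahmkt14}. These results change the objective or
enrich the arena. To our knowledge, the effect on this decision problem of
changing only what Eve sees of the level has not been studied beyond the two
extremes above.

\paragraph*{Contributions}
We classify all \emph{dashboards}, by which we mean finite tuples of gauges
each of which is finite-valued or monotone. No computability assumption is
needed. Exactly one of the following holds for a dashboard $g$
(Theorem~\ref{thm:main}).
\begin{enumerate}[nolistsep]
\item It is periodic. Then the problem is \ACK-complete. This is an easy
  consequence of~\cite{perez}.
\item It determines the level up to an additive constant. Then the problem is
  equivalent to a path problem for $g$ in which no game appears. If $g$ is
  also Presburger-definable, the problem is \EXPT-complete or \EXPS-complete
  (with weights in binary), and we say which.
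\item It does neither. Then the problem is undecidable. For finite-valued $g$
  this holds even for blind games.
\end{enumerate}
Table~\ref{tab:examples} lists examples. We also show that the trichotomy does
not extend to arbitrary gauges (Proposition~\ref{pro:limit}).

The main obstacle in the third case is that transitions cannot consult the
gauge, and that the gauge may have no recognizable feature at level $0$. For
finite-valued gauges we overcome this with two gadgets. The first forces Eve
to report every reading truthfully. The second makes her prove that a counter
is zero by forecasting the readings forever.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\hline
What Eve sees at level $e$ & Fixed initial credit problem\\
\hline
$e$, or $\lfloor e/10\rfloor$ & \EXPT-complete\\
$\lfloor e/10\rfloor$ and a light for $e=0$ & \EXPS-complete\\
nothing, or $e \bmod 10$ & \ACK-complete\\
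a light for $e=0$, or $\min(e,10)$ & undecidable, even for blind games\\
the parity of the number of ones in binary $e$
  & undecidable, even for blind games\\
$\lfloor\log_2(e+1)\rfloor$, or $e$ to three significant digits
  & undecidable\\
\hline
\end{tabular}
\caption{Some instances of Theorem~\ref{thm:main}.}
\label{tab:examples}
\end{table}

\section{Preliminaries}
\paragraph*{Games}
As in~\cite{perez}, a \emph{game} is a tuple $G=(Q,q_0,\Sigma,\Delta,w,\Obs)$.
It has a finite set $Q$ of states, an initial state $q_0$, a finite alphabet
$\Sigma$, a total transition relation $\Delta\subseteq Q\times\Sigma\times Q$,
weights $w:\Delta\to\mathbb{Z}$, and a partition $\Obs$ of $Q$ into
\emph{observations}. The observation containing $q$ is $\obs(q)$. The game is
\emph{blind} if $\Obs=\{Q\}$. We write $w_{\max}$ for the largest absolute
value of a weight. Weights and credits are given in binary.

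\paragraph*{Plays}
A \emph{configuration} is a pair $(q,e)\in Q\times\mathbb{Z}$, and $e$ is its
\emph{level}. For a set $X$ of configurations, let
\[
\post_\sigma(X):=\{(q',e+w(q,\sigma,q')) \mid (q,e)\in X,\
(q,\sigma,q')\in\Delta\}.
\]
A \emph{play} with credit $c_0\in\N$ is an infinite sequence
$(q_0,e_0)\sigma_0(q_1,e_1)\sigma_1\dots$ with $e_0=c_0$ and
$(q_{i+1},e_{i+1})\in\post_{\sigma_i}(\{(q_i,e_i)\})$ for all $i$. A prefix of
a play is \emph{safe} if all its levels are non-negative.

\paragraph*{Gauges}
A \emph{gauge} is a surjection $g:\N\to\Gamma$ onto a set of \emph{readings}.
We call it
\begin{itemize}[nolistsep]
\item \emph{finite} if $\Gamma$ is finite;
\item \emph{monotone} if the preimage of every reading is an interval;
\item \emph{periodic} if there is $p\ge1$ with $g(e+p)=g(e)$ for \emph{all}
  $e\in\N$;
\item \emph{bounded} if there is $D\ge1$ such that $g(e)=g(e')$ implies
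  $|e-e'|\le D$.
\end{itemize}
A bounded gauge is neither finite nor periodic. We say $g$ is
\emph{computable}, respectively \emph{definable}, if the relation $g(e)=g(e')$
is decidable, respectively definable in Presburger arithmetic.

A \emph{dashboard} is a gauge of the form $e\mapsto(m(e),f(e))$ with $m$
monotone and $f$ finite. This agrees with the introduction, since a tuple of
monotone gauges is monotone and a finite tuple of finite gauges is finite.

\paragraph*{Strategies}
The \emph{view} of a safe prefix is the sequence of its pairs
$(\obs(q_i),g(e_i))$. A \emph{strategy} $\lambda$ maps views to letters. A
prefix is \emph{consistent} with $\lambda$ if, for each of its letters, the
part before that letter is safe and $\lambda$ maps its view to that letter.
The strategy is \emph{winning} if all consistent prefixes are safe. If such a
strategy exists, Eve \emph{wins with $g$}.

\begin{problem}[$\FIC(g)$, for a fixed gauge $g$]
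Given a game $G$ and a credit $c_0$, decide whether Eve wins with $g$.
\end{problem}

We refer to~\cite{schmitz16} for the class \ACK.

\begin{theorem}[From~\cite{perez}]\label{thm:perez}
For constant $g$, the problem $\FIC(g)$ is \ACK-complete, and it is \ACK-hard
already for blind games.
\end{theorem}

\begin{lemma}\label{lem:konig}
Eve wins with $g$ if and only if, for every $T$, she has a strategy which is
safe for $T$ rounds. Hence $\FIC(g)$ is in $\Pi^0_1$ when $g$ is computable.
\end{lemma}
\begin{proof}
Only finitely many views of each length occur in a given game. So the safe
strategies for finitely many rounds, ordered by extension, form a finitely
branching tree. Apply K\"onig's Lemma.
\end{proof}

\section{Upper bounds}
We first treat periodic gauges, and use them to build a gauge which escapes
the trichotomy. We then turn to bounded gauges, for which Eve's knowledge
consists of one number and a bounded amount of further information.

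\subsection{Periodic gauges and their limits}
\begin{proposition}\label{pro:periodic}
If $g$ is periodic, then $\FIC(g)$ is \ACK-complete, even for blind games.
\end{proposition}
\begin{proof}
Let $p$ be a period. Store the level modulo $p$ in the state, and let the
observation of $(q,r)$ reveal $\obs(q)$ and $g(r)$. The gauge is now
redundant, so Theorem~\ref{thm:perez} gives the upper bound. For the lower
bound, multiply all weights and the credit of a blind game by $p$. The reading
is then always $g(0)$.
\end{proof}

The algorithm just described is uniform in $p$ and the table of $g$.

\begin{proposition}\label{pro:limit}
There is a computable gauge $g$ which is neither periodic nor bounded and for
which $\FIC(g)$ is decidable.
\end{proposition}
\begin{proof}
We compute numbers $1=p_0<p_1<\cdots$, each dividing the next, and put
$g(e):=\max\{i \mid p_i\text{ divides }e+1\}$. There are infinitely many
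readings and each occurs infinitely often, so $g$ is neither periodic nor
bounded. The gauge $g_j:=\min(g,j)$ has period $p_j$ and depends only on
$p_0,\dots,p_j$. It agrees with $g$ below $p_{j+1}-1$.

Given $p_0,\dots,p_j$, solve $\FIC(g_j)$ on the finitely many instances of
size $j$. For each negative instance, find $T$ such that no strategy is safe
for $T$ rounds (Lemma~\ref{lem:konig}). Let $p_{j+1}$ be a proper multiple of
$p_j$ which exceeds $c_0+Tw_{\max}+1$ for all these instances.

Consider an instance of size $j$. If Eve wins with $g_j$, she wins with $g$,
from which she can compute $g_j$. If she loses with $g_j$, she loses with $g$,
because the two gauges agree during the first $T$ rounds. So it suffices to
solve $\FIC(g_j)$.
\end{proof}

\subsection{Reduction to a path problem}\label{sec:path}
For the rest of this section, $g$ is bounded with constant $D$. Its
\emph{profile} is the infinite word $x_0x_1\dots$ given by
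\[
x_n:=\{d\in\{1,\dots,D\}\mid g(n)\ne g(n+d)\}.
\]

\begin{problem}[$\Path(g)$]
Given a finite directed graph with an initial vertex, whose edges are labelled
by subsets of $\{1,\dots,D\}$, decide whether some infinite path from the
initial vertex has labels $y_0,y_1,\dots$ with $y_n\subseteq x_n$ for all $n$.
\end{problem}

\paragraph*{Beliefs}
Fix $G$ and $c_0$, and let $R:=w_{\max}+D$. We use a variant of the subset
construction of~\cite{reif84}. A \emph{belief} is a non-empty set
$X\subseteq Q\times\N$ whose levels differ by at most $D$. Its least level is
$\mu(X)$, and $X+k$ denotes $X$ with $k$ added to every level. A letter
$\sigma$ is \emph{safe} for $X$ if $\post_\sigma(X)$ contains no negative
level. In that case, a \emph{$\sigma$-successor} of $X$ is a belief
$Y\subseteq\post_\sigma(X)$ such that
\begin{enumerate}[nolistsep,label=(\roman*)]
\item all states in $Y$ have the same observation, and
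\item $Y$ contains no two levels $n$ and $n+d$ with $d\in x_n$.
\end{enumerate}
Thus the $\sigma$-successors are exactly the non-empty subsets of
$\post_\sigma(X)$ on which the observation and the reading are constant.

A set $I$ of beliefs is \emph{closed} if every $X\in I$ has a safe letter
$\sigma$ for which all $\sigma$-successors of $X$ lie in $I$. Unions of closed
sets are closed, so there is a largest closed set $\Win$.

\begin{lemma}\label{lem:belief}
Eve wins with $g$ if and only if $\{(q_0,c_0)\}\in\Win$.
\end{lemma}
\begin{proof}
Suppose this belief is in $\Win$. Eve tracks the set of configurations
compatible with her view, and plays the letter which closedness provides for
that set. The set then stays in $\Win$.

Conversely, fix a winning strategy. For each view, collect the last
configurations of the consistent prefixes with that view. The non-empty
subsets of these collections form a closed set containing $\{(q_0,c_0)\}$.
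\end{proof}

\begin{proposition}\label{pro:to-path}
If $g$ is bounded, then $\FIC(g)$ many-one reduces to $\Path(g)$.
\end{proposition}
\begin{proof}
Let $y$ be any infinite word over the subsets of $\{1,\dots,D\}$. Call $I$
\emph{$y$-closed} if it is closed when $y$ replaces $x$ in~(ii). Enlarging the
sets $y_n$ only removes successors. By Lemma~\ref{lem:belief}, Eve therefore
wins if and only if, for some $y$ with $y_n\subseteq x_n$ for all $n$, there
is a $y$-closed set $I$ containing $\{(q_0,c_0)\}$.

Encode $I$ by the sets $I_n:=\{X-n\mid X\in I,\ \mu(X)=n\}$, which range over
a finite alphabet. Whether the beliefs of $I$ with least level $n$ meet the
closedness requirement depends only on $\min(n,R)$ and on the pairs
$(I_k,y_k)$ with $|k-n|\le R$.

Build a graph which generates the pairs $(I_n,y_n)$ one at a time. A vertex
stores the last $2R$ pairs and the current position, capped at $c_0+2R+1$. The
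edge generating $(I_n,y_n)$ has label $y_n$. It is present unless $n\ge R$ and
the requirement fails at $n-R$, or $n=c_0$ and $\{(q_0,0)\}\notin I_n$. The
infinite paths encode exactly the pairs $(I,y)$ in which $I$ is $y$-closed and
contains $\{(q_0,c_0)\}$.
\end{proof}

An instance of $\Path(g)$ translates into a monadic second-order sentence
about the profile. So $\FIC(g)$ is decidable whenever the profile has a
decidable monadic theory, as all morphic words do~\cite{ct02}.

\subsection{Definable bounded gauges}
Suppose that $g$ is also definable. Its profile is then ultimately periodic,
and we fix $p\ge1$ with $x_{n+p}=x_n$ for all $n\ge p$. We call $g$
\emph{uniform} if $x_n\subseteq x_{n+p}$ for all $n$. In words, $g$ makes no
distinction near zero which it fails to repeat higher up. The notion does not
depend on $p$, because $x_{n+p}=x_{n+pp'}=x_{n+p'}$ for any other choice $p'$.

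\begin{theorem}\label{thm:upper}
If $g$ is bounded and definable, then $\FIC(g)$ is in \EXPS. If $g$ is also
uniform, then $\FIC(g)$ is in \EXPT.
\end{theorem}
\begin{proof}
The set $\Win$ is Eve's winning region in the full-observation safety game in
which she picks a safe letter and Adam picks a successor. Write each belief as
$S+pt$ with $\mu(S)<p$. There are at most $N:=p\cdot2^{|Q|(D+1)}$ choices of
$S$. For $t>w_{\max}$, all levels in $\post_\sigma(S+pt)$ are at least $p$, so
the available moves are the same for all such $t$, up to translation.

This safety game can therefore be played on a one-counter automaton with
zero-checks and unit updates. The counter holds $t$. Before each move, the
automaton computes $\min(t,w_{\max}+1)$ by decrementing and restoring the
counter. It has exponentially many control states. Such games can be solved in
polynomial space~\cite{serre06}, which gives the first claim.

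Now let $g$ be uniform. Then~(ii) yields the following fact.
\begin{quote}
$(\ast)$ If $\sigma$ is safe for $X$, then it is safe for $X+p$, and every
$\sigma$-successor of $X+p$ is $Y+p$ for some $\sigma$-successor $Y$ of $X$.
\end{quote}
Hence $\Win+p$ is closed, and so $\Win+p\subseteq\Win$. Call $X\in\Win$
\emph{tight} if $X-p\notin\Win$. For each $S$, at most one belief $S+pt$ is
tight. Put $C:=2p+NR$. By the pigeonhole principle, there is $a$ with
$2p\le a\le C$ such that no tight belief has its least level in $[a,a+R)$.

Let $I:=\{X-p\mid X\in\Win,\ \mu(X)\ge a+R\}$. We claim that $\Win\cup I$ is
closed. Take such an $X$, with a letter $\sigma$ witnessing closedness of
$\Win$. All levels in $\post_\sigma(X)$ are at least $a\ge2p$. So $\sigma$ is
safe for $X-p$, whose $\sigma$-successors are the sets $Y-p$ with $Y$ a
$\sigma$-successor of $X$. Each such $Y$ is in $\Win$. If $\mu(Y)\ge a+R$,
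then $Y-p\in I$. Otherwise $Y$ is not tight, and $Y-p\in\Win$. This proves the
claim. Thus $I\subseteq\Win$, and no tight belief has least level $a$ or more.

It follows that $X\in\Win$ if and only if $X-p\in\Win$ whenever $\mu(X)\ge C$.
Consider the finite safety game on beliefs with $\mu(X)<C$, in which the
initial belief and each successor are lowered in steps of $p$ until their
least level is below $C$. Let $J$ be its winning region. By the equivalence
just shown, $J$ contains every $X\in\Win$ with $\mu(X)<C$. Conversely,
$J+p\N$ is closed by~$(\ast)$, so $J\subseteq\Win$. The finite game has
exponential size, which gives the second claim.
\end{proof}

\section{Lower bounds}
We now prove undecidability for dashboards which are neither periodic nor
bounded. As in~\cite{ddgrt10,perez}, Eve spells out a run of a Minsky machine,
and Adam secretly chooses a counter for the level to follow. Two things must
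be added. Adam must keep the gauge from betraying his choice, and Eve must
lose after a single false claim about a counter. We solve the first problem
for all these dashboards at once. We solve the second for finite dashboards
and then for the others. Finally, we match the upper bounds for bounded
gauges.

Our games have two sinks, $\top$ and $\bot$, with loops of weight $0$ and $-1$
respectively. Transitions into the sinks have weight $0$. A winning strategy
thus never lets the play reach $\bot$. If a description does not mention Eve's
letter, the transition is available on all letters. A letter for which no
transition is described leads to $\bot$. Each reduction uses only finitely
much information about $g$, so it is computable even when $g$ is not.

\subsection{Minsky machine simulation}
\paragraph*{Blocks}
Given $K\ge1$, write each level as $e=Kb+r$ with $0\le r<K$. We say that $e$
lies in \emph{block} $b$ at \emph{offset} $r$. Until
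Section~\ref{sec:quiz}, the credit is $0$ and states record the offset. A
transition from offset $r$ which moves up $j$ blocks to offset $r'$ has weight
$Kj+r'-r$. The next lemma is a form of Brown's Lemma~\cite{brown71}.

\begin{lemma}\label{lem:hide}
Let $g$ be a dashboard which is not bounded. For all sufficiently large $K$
and all $h$, some reading occurs in each of $h+1$ consecutive blocks.
\end{lemma}
\begin{proof}
Let $g=(m,f)$. For a set $A$ of readings of $f$, an \emph{$A$-interval} is an
interval on which $m$ is constant and $f$ takes its values in $A$. Since $g$
is not bounded, $m$ is constant on arbitrarily long intervals. So there is an
inclusion-minimal $A$ with arbitrarily long $A$-intervals. Pick $a\in A$. By
minimality, for all large $K$, every $A$-interval of length $K$ contains a
level with $f(e)=a$. An $A$-interval of length $(h+2)K$ contains $h+1$ whole
blocks, and these are as required.
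\end{proof}

\paragraph*{Machines}
A \emph{Minsky machine} $M$ has counters $1$ and $2$, both initially zero, an
initial state $s_I$, a final state $s_F$, and a set $\delta$ of transitions.
No transition leaves $s_F$. Every other state has either one outgoing
transition, which increments a counter, or two, which are a decrement and a
zero-check of the same counter. The decrement is taken exactly when that
counter is positive. Let $\tau_1\tau_2\dots$ be the unique maximal run.
Deciding whether it is infinite is $\Pi^0_1$-complete~\cite{minsky67}.

\paragraph*{The simulation gadget}
The states of this gadget are triples $(s,i,r)$, where $s$ is a state of $M$,
$r$ is the offset, and $i\in\{0,1,2\}$ is the \emph{world}. Eve observes
neither $i$ nor $r$. Worlds $1$ and $2$ follow the two counters. World $0$
follows a dummy counter, whose value is always $v_0=0$.

In state $(s,i,r)$, Eve's letter proposes a transition $\tau\in\delta$. If
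$\tau$ does not leave $s$, the play goes to $\bot$. Otherwise Adam may
\emph{execute} $\tau$ by moving to $(s',i,r')$, where $s'$ is the target of
$\tau$ and $r'$ is any offset he likes. This move goes up one block if $\tau$
increments counter $i$, goes down one block if $\tau$ decrements counter $i$,
and otherwise stays in the same block. Instead of executing $\tau$, Adam will
sometimes be allowed to \emph{audit} it. Audits are described later.

When the counters have values $v_1,v_2$, a \emph{lie about counter $j$} is a
decrement of $j$ with $v_j=0$ or a zero-check of $j$ with $v_j>0$.

\begin{lemma}\label{lem:lie}
Suppose that $M$ halts after $h$ steps and that a reading $\gamma$ occurs in
each of the blocks $b,\dots,b+h$. Let $\lambda$ be winning. Suppose that,
after some consistent prefix, Adam can move to every state $(s_I,i,r)$ in
block $b$. Then there are $v_1,v_2\in\{0,\dots,h\}$ and consistent prefixes
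$\pi_0,\pi_1,\pi_2$ such that:
\begin{itemize}[nolistsep]
\item they have the same view, and all their readings inside the gadget are
  $\gamma$;
\item $\pi_i$ ends inside the gadget, in world $i$ and block $b+v_i$;
\item $\lambda$ then proposes a transition which leaves the current state of
  $M$ and is a lie.
\end{itemize}
\end{lemma}
\begin{proof}
Let Adam enter each of the three worlds. As long as Eve's proposals follow
$\tau_1\tau_2\dots\tau_h$, let him execute them. The counters remain at most
$h$, so he can always choose an offset with reading $\gamma$. The three views
then coincide, and so do Eve's proposals. She cannot follow the run to its
end, since every proposal at $s_F$ leads to $\bot$. Her first deviation must
also avoid $\bot$, so it leaves the current state of $M$. It is therefore the
wrong branch of a test.
\end{proof}

\subsection{Finite gauges}
Let $g$ be finite and not periodic. Choose $K$ so large that
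Lemma~\ref{lem:hide} applies and every reading occurs in block $0$. As
$\Gamma$ is finite, a single reading $\gamma$ satisfies that lemma for all
$h$. Call a block \emph{covered} if $\gamma$ occurs in it, and \emph{bare}
otherwise. One of the following holds.
\begin{enumerate}[nolistsep,label=(\Alph*)]
\item All blocks are covered.
\item For every $h$, some bare block is immediately followed by $h+1$ covered
  blocks.
\end{enumerate}
Indeed, if there is a bare block, then the initial stretch of covered blocks
is finite, and every longer maximal stretch follows a bare block.

We build a blind game $G_M$ with alphabet $\Gamma\times\delta\times\Gamma$.
The components of a letter are called the \emph{report}, the \emph{proposal}
and the \emph{forecast}. We identify a view with its sequence of readings
$g(0)a_1\dots a_t$. A strategy is \emph{truthful} if it reports $a_t$ on every
such sequence with $t\ge1$.

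\paragraph*{The calibration gadget}
This gadget has a state $k_r$ for each offset $r$. Adam may move from $q_0$ to
any $k_r$, with weight $r$. In $k_r$, a report other than $g(r)$ leads to
$\bot$. On report $g(r)$, Adam may move to any $k_{r'}$, with weight $r'-r$.

\begin{lemma}\label{lem:truth}
Every winning strategy is truthful. A truthful strategy is safe on all plays
which enter the calibration gadget.
\end{lemma}
\begin{proof}
The level in $k_r$ is exactly $r$, which gives the second claim. For the
first, let $\lambda$ be winning and let $a_1\dots a_t$ be arbitrary. Choose
offsets $r_1,\dots,r_t$ with $g(r_n)=a_n$. Since $\lambda$ avoids $\bot$, some
consistent prefix visits $q_0,k_{r_1},\dots,k_{r_t}$. Its view is
$g(0)a_1\dots a_t$, and $\lambda$ must report $a_t$ to avoid $\bot$ once more.
\end{proof}

The other gadgets can therefore read the gauge through Eve's reports. We
include the simulation gadget in $G_M$ with one change: in its states, a
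report other than $\gamma$ leads to $\top$ and nowhere else. Against a
truthful strategy, this change does not affect the prefixes built in
Lemma~\ref{lem:lie}. It remains to describe how the gadget is entered and how
audits work.

\paragraph*{Case (A): audit by forecasting}
Adam may move from $q_0$ to any $(s_I,i,r)$ in block $0$. He may audit a
zero-check of counter $j$ in worlds $0$ and $j$.

Since $g$ is not constant, there is an offset $r^*$ with $g(r^*)\ne\gamma$. An
audit first moves to offset $r^*$ of the current block. If the report there is
not $g(r^*)$, the play goes to $\bot$. Otherwise it moves to offset $0$ of the
same block, and from then on the level rises by $1$ in every round, forever.
Each of these moves, starting with the move to offset $0$, stores Eve's
forecast in the state. If her next report differs from the stored forecast,
the play goes to $\bot$.

\paragraph*{Case (B): audit by scanning}
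A \emph{scan} of a block visits its $K$ levels in $K$ consecutive rounds and
records whether any report was $\gamma$. Against a truthful strategy, it finds
out whether the block is covered.

Adam may move from $q_0$ to a state in which he climbs, one block per round,
for as long as he likes. When he stops, the current block is scanned. If it is
found covered, the play goes to $\top$. Otherwise he may move to any
$(s_I,i,r)$ in the next block.

He may audit a decrement or a zero-check of counter $j$ in world $j$. The
audit scans the block below the current one. It ends in $\top$ if that block
is found covered and the proposal was a decrement, or if it is found bare and
the proposal was a zero-check. Otherwise it ends in $\bot$.

\begin{proposition}\label{pro:finite}
Let $g$ be finite and not periodic. Eve wins the blind game $G_M$ with $g$ and
credit $0$ if and only if $M$ does not halt.
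\end{proposition}
\begin{proof}
\emph{Suppose that $M$ does not halt.} On the view $g(0)a_1\dots a_t$ with
$t\ge1$, Eve plays as follows, making arbitrary choices where nothing is
specified.
\begin{itemize}[nolistsep]
\item She reports $a_t$.
\item If $a_1\dots a_t$ ends in exactly $n\ge1$ copies of $\gamma$, she
  proposes $\tau_n$.
\item If $a_u$ is the first of $a_1,\dots,a_t$ to differ from $\gamma$, she
  forecasts $g(t-u)$.
\end{itemize}
Plays which never enter the simulation gadget are safe, by
Lemma~\ref{lem:truth} and by construction. Consider a play which enters it in
block $b$. It does so at $t=1$ in case (A), and just after a reading other
than $\gamma$ in case (B). Inside the gadget, any reading other than $\gamma$
leads to $\top$. Until then, Eve proposes $\tau_1,\tau_2,\dots$ in order. In
world $i$ the play is thus in block $b+v_i$, where $v_i\ge0$ is the true value
of counter $i$. So she can only lose in an audit.

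In case (A) we have $b=0$, and an audit starts only when $v_i=0$. It moves to
level $r^*$ at some time $u$, and $a_u=g(r^*)$ is the first of $a_1,a_2,\dots$
to differ from $\gamma$. At time $u+n$ Eve forecasts $g(n)$, and at time
$u+n+1$ the level is $n$. All her forecasts are correct.

In case (B), block $b-1$ is bare. The blocks $b,\dots,b+v_i$ are covered,
since the play has visited each of them with reading $\gamma$. So the block
below the current one is bare if and only if $v_i=0$. Every audit ends in
$\top$.

\emph{Suppose that $M$ halts after $h$ steps}, and assume that $\lambda$ is
winning. It is truthful by Lemma~\ref{lem:truth}. In case (A), let $b=0$. In
case (B), choose $b$ such that block $b-1$ is bare and blocks $b,\dots,b+h$
are covered. Lemma~\ref{lem:lie} gives prefixes $\pi_0,\pi_1,\pi_2$, followed
by a lie about some counter $j$.

In case (B), block $b+v_j-1$ is bare if and only if $v_j=0$. Auditing the lie
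after $\pi_j$ therefore leads to $\bot$.

In case (A), if the lie is a decrement, then executing it after $\pi_j$ leads
to block $-1$, where the level is negative. Otherwise the lie is a zero-check
and $v_j\ge1$. Let Adam audit it after both $\pi_0$ and $\pi_j$. These plays
move to levels $r^*$ and $Kv_j+r^*$. Both readings must be $g(r^*)$, or one
play reaches $\bot$. The two plays then climb in step from levels $0$ and
$Kv_j$. Since $Kv_j$ is not a period of $g$, there is a least $n$ with
\[
g(n)\ne g(Kv_j+n).
\]
Just before reaching levels $n$ and $Kv_j+n$, the plays still have the same
view. So $\lambda$ makes the same forecast in both, and it is wrong in at
least one. The truthful report which follows sends that play to $\bot$.

In every case, $\lambda$ is not winning.
\end{proof}

\subsection{Dashboards with infinitely many readings}
The calibration gadget needs a state for each reading, so it is no longer
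available. On the other hand, Eve can now recognize the bottom block.

\begin{proposition}\label{pro:infinite}
If $g$ is a dashboard which is neither finite nor bounded, then $\FIC(g)$ is
$\Pi^0_1$-hard.
\end{proposition}
\begin{proof}
The monotone component of $g$ cuts $\N$ into infinitely many intervals, so all
of them are finite. Choose $K$ so large that Lemma~\ref{lem:hide} applies and
$g(e)\ne g(0)$ for all $e\ge K$.

We build a game with alphabet $\delta\cup\{\mathit{down},0,1,2\}$. Eve
observes all of the state except the world and the offset. Adam first climbs,
one block per round, for as long as he likes. He may then enter the original
simulation gadget at any $(s_I,i,r)$ in the current block $b$. In worlds $0$
and $j$, he may audit a decrement or a zero-check of counter $j$. An audit has
two phases.
\begin{enumerate}[nolistsep]
\item The \emph{lift} lasts $\ell$ rounds. For a decrement, $\ell=0$. For a
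  zero-check, Adam may stop after any number $\ell\ge1$ of rounds. Each round
  moves up one block in world $0$ and stays in the same block in world $j$.
  Adam chooses the offsets.
\item The \emph{descent} begins with a move to offset $0$ of the current
  block. From then on, $\mathit{down}$ lowers the level by $K$, the letter
  naming the current world leads to $\top$, and all other letters lead to
  $\bot$.
\end{enumerate}
The descent thus starts in block $b+\ell$ in world $0$, and in block $b+v_j$
in world $j$.

Suppose that $M$ does not halt. Eve proposes its run, so all plays without a
descent are safe. When a descent starts she knows $b$, $\ell$, $j$ and $v_j$.
Since she has not lied, $\ell\ne v_j$. She plays $\mathit{down}$ until the
reading is $g(0)$, which happens exactly at level $0$. The number of steps
tells her the starting block and hence the world, which she names.

Suppose that $M$ halts after $h$ steps, and assume that $\lambda$ is winning.
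Take $b$ and $\gamma$ from Lemma~\ref{lem:hide} and apply
Lemma~\ref{lem:lie}. As the proposal is a lie about some counter $j$, Adam may
audit it with $\ell=v_j$. Let him do so after both $\pi_0$ and $\pi_j$,
keeping the reading $\gamma$ during the lift. The two plays start the descent
with the same view and the same level, so $\lambda$ acts alike in both. Either
it plays $\mathit{down}$ until the level is negative, or one of the plays
reaches $\bot$. This is a contradiction.
\end{proof}

\subsection{Bounded gauges}\label{sec:quiz}
Let $g$ be bounded, with $D$ and $x$ as in Section~\ref{sec:path}.

\paragraph*{The quiz gadget}
For $1\le d\le D$, the \emph{$d$-quiz} has an entry state from which Adam
moves to one state with weight $0$ or to another with weight $d$. These two
states form one observation. Eve must name the current state. She goes to
$\top$ if she is right and to $\bot$ otherwise.

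In the games below, all other observations are singletons, and distinct
choices of Adam lead to distinct states. Eve thus knows the level $n$ at which
she enters a $d$-quiz, and she wins the quiz if and only if $d\in x_n$.

\begin{proposition}\label{pro:from-path}
If $g$ is bounded, then $\Path(g)$ many-one reduces to $\FIC(g)$.
\end{proposition}
\begin{proof}
The game starts in the initial vertex with credit $0$. Eve names an edge
leaving the current vertex. Adam either follows it with weight $1$, or picks
$d$ in its label and enters the $d$-quiz with weight $0$. After $n$ edges the
level is $n$. So Eve wins if and only if she can name an infinite path whose
labels satisfy $y_n\subseteq x_n$.
\end{proof}

The next result shows that the path problem is neither always decidable nor,
when undecidable, always as hard as the halting problem.

\begin{proposition}\label{pro:degrees}
Every recursively enumerable Turing degree contains $\FIC(g)$ for some
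computable monotone gauge $g$ which is bounded with $D=1$.
\end{proposition}
\begin{proof}
The degree contains an infinite set $A$ of primes with a computable injective
enumeration $P_1,P_2,\dots$. Put $n_0=0$. For $k\ge1$, let $n_k$ be the least
integer above $n_{k-1}+k$ which is not a multiple of $P_k$ but is a multiple
of every positive integer up to $k$ that is coprime to $P_k$. Let $g$ identify
$n_k$ with $n_k+1$ for each $k\ge1$, and no other levels. Then $x_n$ is empty
at these $n_k$ and is $\{1\}$ elsewhere. By Propositions~\ref{pro:to-path}
and~\ref{pro:from-path}, it suffices to show that $A$ and $\Path(g)$ are
Turing equivalent.

A prime $P$ is in $A$ if and only if it is among $P_1,\dots,P_P$ or fails to
divide some $n_k$ with $k>P$. Consider the lasso whose label at position $n$
is $\{1\}$ if $n>n_P$ and $P\nmid n$, and is empty otherwise. The second
alternative holds if and only if this lasso is a negative instance.

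Conversely, take a labelled graph. Let $E$ be its Boolean adjacency matrix,
and $E_0$ that of its edges with empty label. Compute $m\ge1$ with
$E^m=E^{2m}$. Using $A$, find $k_0\ge m$ such that no $P_k$ with $k\ge k_0$
divides $m$. For $k\ge k_0$, the gap $n_{k+1}-n_k$ is a multiple of $m$ larger
than $m$. Let $V_k$ be the set of endpoints of the paths of length $n_k$ from
the initial vertex whose labels satisfy $y_n\subseteq x_n$. Then
$V_{k+1}=V_kE_0E^{2m-1}$ for $k\ge k_0$. We can thus decide whether all $V_k$
are non-empty, which settles the instance by K\"onig's Lemma.
\end{proof}

For the remaining bound, Eve justifies the cells of a computation backwards
from their predecessors. This technique is known from succinct one-counter
games~\cite{jos18}, whose \EXPS-completeness is due to
Hunter~\cite{hunter15}. Here the quiz supplies the zero-check.

\begin{proposition}\label{pro:exp}
If $g$ is bounded and definable, then $\FIC(g)$ is \EXPT-hard. If moreover $g$
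is not uniform, then it is \EXPS-hard.
\end{proposition}
\begin{proof}
Partial-observation safety games are \EXPT-hard~\cite{reif84,bd08}. Give all
transitions of such a game weight $0$ and lead the unsafe states to $\bot$.
The reading is constant until $\bot$ is reached, which proves the first claim.

If $g$ is not uniform, there are $r<p$ and $d\in x_r\setminus x_{r+p}$. We use
credit $r$ and let level $r+pt$ represent the integer $t$. The level is
negative exactly when $t<0$. For $t\ge0$, Eve wins the $d$-quiz exactly when
$t=0$.

Take a deterministic exponential-space Turing machine and an input of length
$n$. Write its configurations as words of length $L=n+2^k$, with $k$
polynomial in $n$. We may assume that the input occupies positions
$1,\dots,n$, that the head never visits positions $0$ and $L-1$, and that a
halting configuration repeats forever. Let $z_0z_1\dots$ be the concatenation
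of all the configurations. The symbols $z_0,\dots,z_n$ are known, $z_t$ is
blank for $n<t\le L$, and a fixed function $\beta$ satisfies
\[
z_t=\beta(z_{t-L-1},z_{t-L},z_{t-L+1})\qquad\text{for all }t>L.
\]

In the game, Adam first increments $t$ as often as he likes. When he stops,
Eve must \emph{claim} a symbol which does not contain the accepting state. She
defends a claim $a$ in one of three ways.
\begin{enumerate}[nolistsep]
\item She picks $j\le n$ with $z_j=a$, subtracts $j$ from $t$, and takes the
  $d$-quiz.
\item If $a$ is blank, she subtracts $n+1$, decides for each $i<k$ in turn
  whether to subtract $2^i$, and takes the $d$-quiz.
\item She picks symbols with $\beta(a_{-1},a_0,a_1)=a$. Adam picks
  $i\in\{-1,0,1\}$ and subtracts $L-i$, and she must defend the claim $a_i$.
\end{enumerate}
She can win with the first option exactly when $t\le n$ and $z_t=a$, and with
the second exactly when $n<t\le L$ and $a$ is blank. The third loses if
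$t\le L$, as Adam can subtract $L+1$. By induction on $t$, she can defend $a$
if and only if $z_t=a$. So she wins if and only if the machine does not
accept. The game has polynomial size, and \EXPS\ is closed under complement.
\end{proof}

\subsection{The classification}
We can now assemble the main result.

\begin{theorem}\label{thm:main}
Let $g$ be a dashboard.
\begin{enumerate}[nolistsep]
\item If $g$ is periodic, then $\FIC(g)$ is \ACK-complete, even for blind
  games.
\item If $g$ is bounded, then $\FIC(g)$ is many-one equivalent to $\Path(g)$.
  If $g$ is also definable, then $\FIC(g)$ is \EXPT-complete when $g$ is
  uniform and \EXPS-complete when it is not.
\item Otherwise $\FIC(g)$ is $\Pi^0_1$-hard, and it is $\Pi^0_1$-complete if
  $g$ is computable. If $g$ is finite, hardness holds even for blind games.
\end{enumerate}
In particular, for a finite gauge $g$, the problem $\FIC(g)$ is decidable if
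and only if $g$ is periodic.
\end{theorem}
\begin{proof}
The first item is Proposition~\ref{pro:periodic}. The second combines
Propositions~\ref{pro:to-path}, \ref{pro:from-path} and~\ref{pro:exp} with
Theorem~\ref{thm:upper}. The third follows from Propositions~\ref{pro:finite}
and~\ref{pro:infinite} and Lemma~\ref{lem:konig}. The last sentence holds
because a finite gauge is a dashboard and is not bounded.
\end{proof}

The proof of Proposition~\ref{pro:infinite} uses observations. We leave open
whether that proposition also holds for blind games.

\end{document}
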